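# Optimal quantization values under output constraints determine an informative binary-input channel up to equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a binary input $X$ and a continuous channel output $Y$ that is not independent of $X$. For each distribution $p$, let $F(p)$ be the largest mutual information $I(X;Z)$ over quantizers $Z$ of $Y$ with $p_Z=p$. The convex cell theorem of Nguyen and Nguyen computes $F$ from the law of the posterior $r_Y=P(x_1|Y)$. We prove the converse: up to exchanging the two input symbols, $F$ determines this law. Hence it determines the input distribution and the Blackwell equivalence class of the channel. No smoothness is assumed. For $N\ge5$, the values on $N$ levels already determine the distribution function of $r_Y$ to within $2/N$, up to the same exchange, provided that every atom of $r_Y$ has mass below $1-4/N$ and $P(0<r_Y<1)>1/N$. This bound is optimal within a factor of two. In contrast, an inequality between the optimal values of two channels under every constraint does not imply degradation.

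## I. Introduction

The design of quantizers that maximize mutual information is well understood for binary-input channels. Optimal cells are intervals of the posterior probability, and dynamic programming finds them [1], [2]. Nguyen and Nguyen [3] showed that this convex cell structure survives an arbitrary constraint on the distribution of the quantized output. Entropy constraints are treated in [4], [5]. For distortions such as squared error, quantization with prescribed output probabilities is studied in [6], [7].

These works pass from a channel or source to an optimal value. Because [3] allows every constraint, it raises a question in the opposite direction: *if two channels have the same optimal value under every output constraint, must they be the same channel?* We have not found this question in the literature. The closest result is Blackwell's theorem [8], by which the optimal values of all decision problems determine an experiment. In a similar spirit, the optimal energies of partitions with prescribed class sizes determine a graph limit [9]. Both results let the objective vary. Here the objective is always mutual information, and the input distribution is fixed and unknown. The answer depends on the objective: if one maximizes the variance of $P(x_1|Z)$ instead, translating the posterior law changes no optimal value.

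We answer the question affirmatively whenever $I(X;Y)>0$, up to Blackwell equivalence and an exchange of the inputs. First, we show that one mixed derivative of the information in a nondegenerate cell determines its centroid. Second, we recover the positions of the cells, which the maximization hides. This gives both the uniqueness theorem and the bound $2/N$ stated in the abstract. Finally, we show that no fixed number of levels identifies all channels, that five levels suffice among channels with analytic posterior quantile functions, and that the comparison half of Blackwell's theorem fails for these values.

## II. Problem Formulation

A *system* consists of an input $X\in\{x_1,x_2\}$ with $0<p_{x_1}<1$ and an output $Y\in\mathbb R$ with conditional densities $\phi_1,\phi_2$. A quantizer $Q$ maps $Y$ to $Z\in\{z_1,\dots,z_N\}$. For $\beta>0$ and a cost function $C$, the problem in [3] is
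$$\sup_Q\ \beta I(X;Z)-C(p_Z).\tag{1}$$
Define the *profile* of the system by
$$F(p)=\max\{I(X;Z):p_Z=p\}.$$
Logarithms are natural, so $0\le F<1$. The value of (1) is $\sup_p\{\beta F(p)-C(p)\}$. If $C$ is $0$ at $p$ and $\beta$ elsewhere, this value is $\beta F(p)$. Knowing the value of (1) for every $C$ is therefore the same as knowing $F$.

We ask what $F$ reveals about the system. A tilde marks the objects of a second system, whose input distribution may be different.

## III. Preliminaries

### A. Notations and definitions

1. $r_y=P(x_1|Y=y)$, and $\mu$ is the law of $r_Y$. The mean of $\mu$ is $p_{x_1}$, and $\mu$ determines the channel up to Blackwell equivalence [8]. It is a point mass exactly when $I(X;Y)=0$.
2. $q$ is the left-continuous quantile function of $\mu$, and $G(u)=\int_0^u q$. Every law on $[0,1]$ with mean in $(0,1)$ occurs: take $Y$ uniform on $(0,1)$ and $r_y=q(y)$.
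3. $h$ is the binary entropy function.
4. Open sets of distributions are taken in the simplex of strictly positive distributions on $N$ labels.

**Definition 1. Mirror and distance.** The mirror $\mu^*$ is the law of $1-r_Y$, obtained by exchanging the inputs. It has the same profile as $\mu$. Put
$$d(\mu,\tilde\mu)=\min_{\nu\in\{\tilde\mu,\tilde\mu^*\}}\ \sup_z\big|\mu([0,z])-\nu([0,z])\big|.$$

**Definition 2. Cell.** A cell is an interval $(s,t)\subseteq(0,1)$ of quantile levels. Its mass, centroid and value are
$$m=t-s,\qquad c(s,t)=\frac{G(t)-G(s)}{m},\qquad V(s,t)=-m\,h(c).$$
For $0<s<t<1$, its end posteriors are $a=q(s)$ and $b=q(t)$.

**Definition 3. Pure, mixed and regular cells.** A cell is *pure* if $q$ is constant on it, and *mixed* otherwise. Being mixed is an open condition on $(s,t)$, and it implies $a<c<b$. A mixed cell is *regular* if $(a,b)\ne(0,1)$.

**Definition 4. Order.** Given $p$ and a linear order $\sigma$ of its labels, let $u_k$ be the total mass of the first $k$ labels. Put
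$$J_\sigma(p)=h(G(1))+\sum_{k=1}^N V(u_{k-1},u_k).$$
The cells in positions $3,\dots,N-2$ are called *inner*.

### B. The profile is a maximum over the orders of convex cells

The following is the convex cell theorem [3, Theorem 2]. We include a short proof that covers atoms and randomized quantizers.

**Lemma 1.** $F(p)=\max_\sigma J_\sigma(p)$, even if randomized quantizers are allowed.

*Proof.* Order the outputs by $r_y$, breaking ties by $y$. Since $Y$ has a density, its rank $W$ in this order is uniform, and $r_Y=q(W)$ almost surely. Cutting $W$ at the points $u_k$ attains $J_\sigma(p)$.

Conversely, number the outputs of any quantizer so that $c_i=P(x_1|z_i)$ is nondecreasing, and put $c_i^\circ=c(u_{i-1},u_i)$. Any test on $Y$ that accepts with probability $u$ captures $x_1$-mass at least $G(u)$. Hence $\sum_{i\le k}p_i(c_i-c_i^\circ)\ge0$, with equality for $k=N$. For smooth concave $f$, summation by parts gives
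$$\sum_i p_i\big(f(c_i)-f(c_i^\circ)\big)\ge\sum_i p_if'(c_i)(c_i-c_i^\circ)\ge0.$$
Approximate $h$ uniformly by such functions. ∎

On mixed cells, $c$ is locally Lipschitz. Almost everywhere,
$$c_s=\frac{c-a}{m}>0,\qquad c_t=\frac{b-c}{m}>0,\qquad V_t=b\ln c+(1-b)\ln(1-c).$$
Therefore, in the sense of distributions,
$$V_{st}=\frac Km,\qquad K=\frac{(b-c)(c-a)}{c(1-c)}=1-\frac{ab}{c}-\frac{(1-a)(1-b)}{1-c}.\tag{2}$$
Here $K>0$, which is the infinitesimal form of the quadrangle inequality used in [2]. On an open set of pure cells, $V$ is locally affine and $V_{st}=0$.

We also use **Rosenlicht's unit theorem** [10], [11, Proposition 1.1]: if $\Sigma$ and $\Theta$ are irreducible complex algebraic varieties, every nowhere vanishing regular function on $\Sigma\times\Theta$ is the product of such a function on $\Sigma$ and such a function on $\Theta$.

## IV. Recovering the Channel from the Optimal Values

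We first treat one cell whose position is known, and then a quantizer whose order is unknown.

### A. Rigidity of a single cell

The next theorem involves $q$ and $\tilde q$ only on an interval containing the cells in question. Its proof continues a functional equation to the complex domain and compares poles, an idea familiar from abelian relations in web geometry [12].

**Theorem 2.** Let $S\times T$ be an open rectangle of cells that are regular for $q$ and mixed for $\tilde q$. If $K=\tilde K$ almost everywhere on $S\times T$, then $c=\tilde c$ on $S\times T$ and $q=\tilde q$ on $S\cup T$.

*Proof.* By left continuity, $K=\tilde K$ everywhere on the rectangle. It suffices to prove $c=\tilde c$, because the left derivatives of $mc$ are $-a$ and $b$. Suppose otherwise, and shrink the rectangle so that $c\ne\tilde c$ at every point. Write $L=\ln(c/(1-c))$.

**Step 1: The equation forces analyticity.** Put $\kappa=(c-a)/(c(1-c))>0$, so that $L_s=\kappa/m$ almost everywhere. Our hypothesis reads
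$$\kappa\,(b-c)=\tilde\kappa\,(\tilde b-\tilde c).\tag{3}$$

Fix $t_0\in T$, and suppose that $\kappa/\tilde\kappa$ has a constant value $\rho$ on $S\times\{t_0\}$. On this segment, (3) gives $\tilde c=\rho c+\text{const}$, and integrating $L_s$ gives $L=\rho\tilde L+\text{const}$. The centroid $c$ ranges over an interval, so we may differentiate the latter relation in $c$. This yields
$$\tilde c(1-\tilde c)=\rho^2c(1-c),$$
which is a polynomial identity in $c$. The increasing affine map $c\mapsto\tilde c$ therefore preserves $\{0,1\}$ and is the identity, a contradiction.

So there are $s_1,s_2\in S$ at which $\kappa/\tilde\kappa$ takes different values when $t=t_0$. For $t$ near $t_0$, solve the two corresponding equations (3) for $b$ and $\tilde b$. Cramer's rule expresses them as rational functions of $(t,G(t),\tilde G(t))$, with a common denominator $R$ that does not vanish at $t_0$. Thus $(G,\tilde G)$ solves an analytic differential equation and is real analytic near $t_0$. Shrink $T$ accordingly.

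The same argument with $s$ and $t$ exchanged, using $(b-c)/(c(1-c))$ in place of $\kappa$, gives the same conclusions on a smaller $S$.

**Step 2: Comparing poles.** Write
$$(a_1,\dots,a_4)=(a,1-a,\tilde a,1-\tilde a),\qquad (b_1,\dots,b_4)=(b,1-b,\tilde b,1-\tilde b),$$
$$(\Delta_1,\dots,\Delta_4)=m\,(c,1-c,\tilde c,1-\tilde c).$$
Then $\partial_s\Delta_j=-a_j$ and $\partial_t\Delta_j=b_j$. By (2),
$$\frac{a_1b_1}{\Delta_1}+\frac{a_2b_2}{\Delta_2}=\frac{a_3b_3}{\Delta_3}+\frac{a_4b_4}{\Delta_4}.\tag{4}$$

Inside the field of meromorphic functions on $T$, let $\mathcal A_T=\mathbb C[t,G,\tilde G,1/R]$. This is a finitely generated integral domain that contains $b,\tilde b$ and is closed under $d/dt$. These properties persist when finitely many nonzero elements are inverted. By doing so, we arrange that:

- the affine variety $\Theta$ with coordinate ring $\mathcal A_T$ is smooth;
- each function $e_1b_1+e_2b_2-e_3b_3-e_4b_4$ with $e\in\{0,1\}^4$ is either identically zero or nowhere zero on $\Theta$.

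Construct $\mathcal A_S$ and $\Sigma$ in the same way, using the $a_j$. The ring $\mathcal A_S\otimes\mathcal A_T$ embeds in the meromorphic functions on $S\times T$. Hence an identity in this ring holds on the real rectangle if and only if it holds on $\Sigma\times\Theta$. In particular, (4) holds there as an identity of rational functions. The derivations $\partial_s,\partial_t$ are regular vector fields on $\Sigma\times\Theta$.

Call $j$ *active* if $a_jb_j\not\equiv0$. For active $j$, the functions $a_j$ and $b_j$ vanish nowhere. At a point $P\in\Sigma\times\Theta$, set $e_j=1$ if $j$ is active and $\Delta_j(P)=0$, and set $e_j=0$ otherwise.

Restrict the active terms of (4) to the local holomorphic integral curve of $\partial_t$ through $P$. On this curve $a_j$ is constant, and the $j$th term is $a_j\Delta_j'/\Delta_j$ with $\Delta_j'=b_j\neq0$. Its residue at $P$ is $e_ja_j(P)$. Using $\partial_s$ in the same way, we obtain
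$$e_1a_1+e_2a_2=e_3a_3+e_4a_4,\qquad e_1b_1+e_2b_2=e_3b_3+e_4b_4\tag{5}$$
at $P$. By the choice of $\Sigma$ and $\Theta$, these equations hold identically. Subtracting them gives
$$(e_1-e_2)(b-a)=(e_3-e_4)(\tilde b-\tilde a).$$
Both $b-a$ and $\tilde b-\tilde a$ are positive on the real rectangle, so $e_1-e_2=e_3-e_4$.

If this common value is nonzero, then $e=(1,0,1,0)$ or $e=(0,1,0,1)$. Now (5) gives $a=\tilde a$ and $b=\tilde b$, so $\Delta_1-\Delta_3=\Delta_4-\Delta_2$ is constant. It vanishes at $P$, whence $c=\tilde c$, a contradiction. We conclude that
$$e_1=e_2\quad\text{and}\quad e_3=e_4\quad\text{at every point of }\Sigma\times\Theta.\tag{6}$$

**Step 3: The case of common poles.** An active $\Delta_j$ is the difference of a nonconstant regular function on $\Theta$ and one on $\Sigma$. Each takes all but finitely many complex values, so $\Delta_j$ has a zero. Since our cells are regular, both sides of (4) are positive on the real rectangle. Each side thus has an active index, and (6) shows that all four indices are active.

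Now $\Delta_1$ and $\Delta_2$ have the same zero set, and their differentials vanish nowhere. On the smooth variety $\Sigma\times\Theta$, their ratio is therefore regular and nowhere zero. Rosenlicht's theorem shows that $L=\ln(\Delta_1/\Delta_2)$ satisfies $L_{st}=0$, that is,
$$\frac{ab}{c^2}=\frac{(1-a)(1-b)}{(1-c)^2}.\tag{7}$$
The same holds for the second system.

Shrink the rectangle so that all $a_j,b_j$ are positive. Put $a=\sin^2\alpha(s)$ and $b=\sin^2\gamma(t)$ with $0<\alpha<\gamma<\pi/2$, and let $\psi=\gamma-\alpha$. By (7) and (2),
$$c=\frac{\sin\alpha\sin\gamma}{\cos\psi},\qquad L=\ln\tan\alpha+\ln\tan\gamma,\qquad K=\sin^2\psi.$$
Hence $\psi=\tilde\psi$, and differentiating in $t$ gives $\gamma'=\tilde\gamma'$. We can compute $L_t$ in two ways:
$$L_t=\frac{2\gamma'}{\sin2\gamma},\qquad mL_t=\frac bc-\frac{1-b}{1-c}=\frac{\sin2\psi}{\sin2\alpha}.$$
It follows that
$$2m\gamma'=\sin2\psi\,\big(\cos2\psi+\sin2\psi\cot2\alpha\big).$$
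The second system satisfies the same equation, and $\sin2\psi\ne0$. Thus $\alpha=\tilde\alpha$ and $\gamma=\tilde\gamma$, so $c=\tilde c$. This contradiction completes the proof. ∎

### B. Rigidity of multiple-level quantizers

Suppose that $F=\tilde F$ on a nonempty open set $U$. By Lemma 1, the finitely many closed sets $\{J_\sigma=F,\ \tilde J_\tau=\tilde F\}$ cover $U$. One of them contains a nonempty open set $O\subseteq U$. Fix the corresponding orders, and number the labels so that $\sigma=(1,\dots,N)$. Then
$$J:=J_\sigma=\tilde J_\tau\quad\text{on }O.\tag{8}$$
Being mixed is an open condition. After finitely many further shrinkings, each cell of either system is mixed throughout $O$ or pure throughout $O$.

Mirroring the second system and reversing $\tau$ preserves these properties. We do this, if necessary, so that label $1$ precedes label $N$ in $\tau$.

The next lemma adapts the four-point condition for tree metrics [13] to the Hessian of $J$.

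**Lemma 3.** In this setting, suppose that an inner cell $k$ of the first system is regular throughout $O$. Then the labels preceding $k$ in $\tau$ are exactly $1,\dots,k-1$. For every $p\in O$, cell $k$ is mixed in both systems and has the same endpoints, centroid and end posteriors.

*Proof.* Derivatives are taken in the sense of distributions. Put $D_{ij}=\partial/\partial p_i-\partial/\partial p_j$ and $\partial_n=\partial/\partial u_n$. For $i<j$,
$$D_{ij}=\partial_i+\dots+\partial_{j-1}.$$
Also $\partial_n\partial_{n'}J=0$ when $|n-n'|\ge2$.

Say that an order *separates* two sets if one lies entirely before the other. We have just shown that $D_{ij}D_{ln}J=0$ if $\sigma$ separates $\{i,j\}$ from $\{l,n\}$. By (8), the same holds if $\tau$ separates them. Moreover,
$$D_{ij}D_{ln}-D_{il}D_{jn}+D_{in}D_{jl}=0.\tag{9}$$
Each order separates exactly one of the three pairings of four labels. If $\sigma$ and $\tau$ separate different pairings, then all three operators in (9) annihilate $J$.

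Take $i<k$ and $l>k+1$, and suppose that $\tau$ does not separate $\{i,k\}$ from $\{k+1,l\}$. Then
$$0=D_{il}D_{k,k+1}J=(\partial_{k-1}+\partial_k+\partial_{k+1})\partial_kJ.$$
Applying $\partial_{k-1}$ gives $(\partial_s+\partial_t)V_{st}=0$, where $(s,t)=(u_{k-1},u_k)$. On a small rectangle, and for small $\varepsilon>0$, we therefore have $K(s+\varepsilon,t+\varepsilon)=K(s,t)$ almost everywhere. Theorem 2, applied to $q$ and $q(\cdot+\varepsilon)$, gives $c(s+\varepsilon,t+\varepsilon)=c(s,t)$. This is impossible, because $c$ is strictly increasing in both variables.

Thus $\tau$ separates all these pairs, and so it separates $\{1,\dots,k\}$ from $\{k+1,\dots,N\}$. The symmetric argument shows that it separates $\{1,\dots,k-1\}$ from $\{k,\dots,N\}$. Since $1$ precedes $N$, the first assertion follows.

Finally, apply $D_{k-1,k}D_{k,k+1}$ to (8). In either order, the first factor moves only thresholds up to the left end of cell $k$, and the second moves only thresholds from its right end onward. Only the term of cell $k$ survives, so $V_{st}=\tilde V_{st}$. The left side is positive, so this cell is also mixed in the second system. Theorem 2, applied near each point of $O$, finishes the proof. ∎

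**Theorem 4.** Let $0<\delta<1/4$. Suppose that $\mu((0,1))>\delta$ and that every atom of $\mu$ has mass less than $1-4\delta$. Let the second system be arbitrary. If $F=\tilde F$ on a nonempty open set of distributions whose entries are all at most $\delta$, then
$$d(\mu,\tilde\mu)\le2\delta.$$
In particular, let $N\ge5$ and let $\mu$ satisfy these assumptions with $\delta=1/N$. If $F=\tilde F$ near the uniform distribution on $N$ levels, then $d(\mu,\tilde\mu)\le2/N$.

*Proof.* Choose $O,\sigma,\tau$ and the orientation as above. Since $\delta<1/4$, there are at least five labels.

**Step 1: There is a regular inner cell.** If an inner cell is pure throughout $O$, then $q$ is constant on its closure, because its endpoints can be moved outward. If all inner cells were pure, $q$ would be constant on $[u_2,u_{N-2}]$. This would give an atom of mass at least $1-4\delta$, so some inner cell $k$ is mixed. Every mixed inner cell is regular, since $(a,b)=(0,1)$ would imply $\mu((0,1))\le\delta$. Lemma 3 thus applies to all of them.

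**Step 2: The systems have the same mixed inner cells.** If an inner cell of the second system had end posteriors $(0,1)$, it would be the only mixed cell of that system. It would then be cell $k$, whose end posteriors agree with those of the first system. This is impossible, so every mixed inner cell of the second system is regular.

The first label of $\tau$ is less than $k$, and its last label is greater than $k$. The orientation convention therefore also holds with the systems exchanged, and Lemma 3 applies in that direction too.

**Step 3: Comparing quantiles.** Fix $p\in O$. The functions $q$ and $\tilde q$ agree at both ends of every mixed inner cell. Both are constant along runs of pure inner cells. Consequently, they agree on
$$[\max(u_2,\tilde u_2),\ \min(u_{N-2},\tilde u_{N-2})],$$
except possibly in the interiors of mixed cells. An interval on which they differ everywhere thus has length at most $2\delta$.

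If $\mu([0,z])<u<\tilde\mu([0,z])$, then $\tilde q(u)\le z<q(u)$. Hence $\tilde\mu([0,z])-\mu([0,z])\le2\delta$, and the reverse difference is bounded in the same way.

For the last assertion, let $\delta\downarrow1/N$. ∎

**Theorem 5.** Suppose that $I(X;Y)>0$ in the first system. The two systems have the same value of (1) for every $N$ and every $C$ if and only if $\tilde\mu\in\{\mu,\mu^*\}$.

*Proof.* Sufficiency follows from Lemma 1. Conversely, suppose that $F=\tilde F$. Since $\mu$ is not a point mass, $F(1/2,1/2)>0$, so $\tilde\mu$ is not a point mass either.

If either law gives positive mass to $(0,1)$, it satisfies the assumptions of Theorem 4 for all small $\delta$. Hence $d(\mu,\tilde\mu)=0$.

Otherwise both laws are supported on $\{0,1\}$. Then $h(p_{x_1})=\max F=\max\tilde F=h(\tilde p_{x_1})$, which again gives $\tilde\mu\in\{\mu,\mu^*\}$. ∎

## V. Discussions

### A. Number of levels needed to identify a channel

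No fixed number of levels identifies every channel, and the constant $2$ in the bound $2/N$ cannot be replaced by a constant below $1$.

**Theorem 6.** Let $N\ge5$ and $0<\theta<1/N$. There are two systems whose profiles agree on all distributions with at most $N$ levels, although $d(\mu,\tilde\mu)\ge\theta$. The law $\mu$ satisfies the assumptions of Theorem 4 with $\delta=1/N$.

*Proof.* Take $q(u)=\frac12+\frac12\max(u-\theta,0)$. Its law is carried by $(0,1)$, and its only atom has mass $\theta<1-4/N$.

We claim that arranging the masses in nonincreasing order is optimal. Cut the union of two adjacent cells of masses $v<w$ into pieces of masses $v,w-v,v$. Write their centroids as $c-\ell_1,c,c+\ell_2$. Since $q$ is nondecreasing and convex, $0\le\ell_1\le\ell_2$.

Put $\lambda=v/w$. Merging the middle piece with an outer piece of centroid $c+\ell$ loses the information
$$w\big[h(c+\lambda\ell)-\lambda h(c+\ell)-(1-\lambda)h(c)\big]=w\ell^2\int_0^1\frac{\min\{\xi(1-\lambda),\lambda(1-\xi)\}}{(c+\xi\ell)(1-c-\xi\ell)}\,d\xi.$$
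The function $1/(z(1-z))$ increases on $[1/2,1)$. The loss for $\ell=-\ell_1$ is therefore at most the loss for $\ell=\ell_2$. Placing the larger cell first never hurts, which proves the claim.

With at most $N$ levels, the first cell in this order contains $(0,1/N)$. Obtain $\tilde q$ by replacing $q$ on $(0,1/N]$ by its average. The second channel is a degraded version of the first, so $\tilde F\le F$ by Lemma 1. The nonincreasing order has the same value in both systems, so $\tilde F=F$ on at most $N$ levels.

Finally, $\mu$ is carried by $[1/2,1)$ and gives mass $\theta$ to $1/2$, while $\tilde\mu$ is carried by $(1/2,1)$. Hence $d(\mu,\tilde\mu)\ge\theta$. ∎

This obstruction disappears among channels with analytic posterior quantile functions, which include the binary-input additive Gaussian noise channels.

**Lemma 7.** Suppose that $q,\tilde q$ are real analytic on $(0,1)$ and that $q$ is not constant. If $F=\tilde F$ on a nonempty open set of five-level distributions, then $\tilde\mu\in\{\mu,\mu^*\}$.

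*Proof.* The function $q$ is strictly increasing, so the middle cell is regular. After a possible mirroring, Lemma 3 gives $q=\tilde q$ on an interval. Analyticity extends this to $(0,1)$. ∎

### B. Larger optimal values do not imply degradation

Theorem 5 shows that $F\ge\tilde F$ defines a partial order on informative systems, up to equivalence and mirroring. For a fixed input distribution, degradation implies this inequality. The converse fails.

**Lemma 8.** There are two systems with uniform inputs such that $F\ge\tilde F$ everywhere, but the second channel is a degraded version of neither the first channel nor its mirror.

*Proof.* Let $\mu$ have mass $1/4$ at $0$ and mass $3/4$ at $2/3$, which describes a Z-channel. Let $\tilde\mu$ have masses $\varepsilon/2,\,1-\varepsilon,\,\varepsilon/2$ at $0,\,1/2,\,1$, which describes an erasure channel. Put $w=1-\max_i p_i$.

Suppose that $w\le1/4$. For any system with uniform input, both posterior probabilities of the largest cell are at most $1/(2(1-w))$. Thus
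$$I(X;Z)\le\ln2-(1-w)\,h\!\left(\frac1{2(1-w)}\right).$$
The Z-channel attains this bound by placing all other cells in its atom at $0$.

If $w>1/4$, some set of labels has total mass in $[1/4,3/4]$. Therefore
$$F(p)\ge\min_{1/4\le u\le3/4}F(u,1-u)>0.$$
Since $\tilde F\le\varepsilon\ln2$, a sufficiently small $\varepsilon>0$ gives $F\ge\tilde F$ everywhere.

Degradation averages posteriors. It cannot produce both $0$ and $1$ from a law carried by $[0,2/3]$ or by $[1/3,1]$. ∎

## VI. Conclusion

For an informative binary-input system, the optimal mutual informations under all output constraints determine the posterior law, up to exchanging the inputs. Under the assumptions of Theorem 4, the worst-case ambiguity left by $N$ levels lies between $1/N$ and $2/N$. We have not determined the exact constant.
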